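# The limits of calibration for generalized Oaxaca–Blinder estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Fogarty make nonlinear regression adjustment asymptotically harmless by regressing the outcomes linearly on the two fitted potential outcomes. We ask whether any other use of the same fitted values can do better. We consider the sample average treatment effect in a completely randomized experiment, with bounded fourth moments and non-collinear limiting predictions. Under their stability and vanishing error process assumptions, linear calibration is asymptotically minimax at every limiting population law, among all functions of the assignments, observed outcomes and fitted values. No such function that always has a limiting distribution can have a smaller asymptotic variance. We then determine what two stronger assumptions on the learner would buy. Given an upper bound on its metric entropy, the minimax risk is the nonparametric efficiency bound for the two predictions if the entropy integral converges, and the variance of linear calibration if it diverges. Given instead a root-$N$ bound on its root mean squared error, we obtain the exact minimax risk. When the limiting predictions satisfy a Poincaré inequality, linear calibration is exactly minimax once the constant in that bound passes a finite threshold.

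## 1 Introduction

In a completely randomized experiment, interacted least squares adjustment cannot hurt asymptotic precision (Lin, 2013). Guo and Basse (2023) extended the imputation form of this estimator to nonlinear learners satisfying an entropy condition, but the resulting generalized Oaxaca–Blinder estimators can be less precise than the difference in means. Cohen and Fogarty (2024) restored the guarantee by using the two fitted potential outcomes as covariates in Lin's estimator. They also replaced the entropy condition by a weaker one, the vanishing of an error process, and showed that a second linear calibration changes nothing. This leaves open whether a different calibration could gain more.

There is good reason to expect so. If the predictions were fixed covariates, the efficient adjustment would use the conditional mean of the outcome given them (Hahn, 1998), and this is rarely linear for a misspecified model. For scores trained on separate data, Ji et al. (2025) estimate that conditional mean, and van der Laan and van der Laan (2026) show that isotonic calibration is optimal among monotone transformations. Bannick et al. (2023) and Ma et al. (2026) extend linear calibration to further features and designs. These works do not give lower bounds for predictions fitted on the experiment itself, which depend on the assignment.

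The closest optimality results concern related problems. Regression adjustment is efficient when only a moment restriction is known (Chamberlain, 1987), and it is as efficient as the optimally weighted method of moments in finite populations (Kakehi et al., 2026). Hull (2026) and Sudijono et al. (2026) develop design-based minimax theory for bounded outcomes. Armstrong and Kolesár (2021) treat moment restrictions that fail at the root-$N$ scale. Chao and Dobriban (2023) find exact minimax risks for location and regression models under Wasserstein contamination.

We give efficiency bounds for calibration itself. Under the assumptions of Cohen and Fogarty, with non-collinear limiting predictions, their estimator is minimax and satisfies a convolution theorem (Theorem 1). Within classes of learners defined by an entropy bound, the worst-case gain from nonlinear calibration is all or nothing, and the dividing line is exactly the entropy condition that they relaxed (Theorem 2). For root-$N$ accurate learners of unrestricted complexity, the minimax risk solves a penalized regression problem whose penalty vanishes on affine functions (Theorem 3). All three results hold separately at each limiting population law, even when the analyst knows that law.

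## 2 Notation and review

### 2.1 Notation for the design

Unit $i=1,\dots,N$ has fixed potential outcomes $y_i(0),y_i(1)$ and covariates $x_i$. The assignment $Z$ is uniform over binary vectors with $n_1$ ones and $n_0=N-n_1$ zeros. The arm sizes are fixed throughout, with $n_1/N\to p\in(0,1)$. Put $q=1-p$ and $c=1/(pq)$. The estimand is $\bar\tau=N^{-1}\sum_i\{y_i(1)-y_i(0)\}$, and $\hat\tau_{unadj}$ is the difference in means.

Let $w_1=N/n_1$ and $w_0=-N/n_0$. For an array $a=(a_1,\dots,a_N)$ of scalars or vectors, write
$$\|a\|_N^2=\frac1N\sum_i|a_i|^2,\qquad D_N(a)=N^{-1/2}\sum_i w_{Z_i}a_i .$$
Thus $D_N(a)$ is $N^{1/2}$ times the treated-minus-control difference in the means of $a$. Note that $c_N:=w_1-w_0=N^{-1}\sum_iw_{Z_i}^2\to c$.

### 2.2 Linear calibration

A learner returns functions $\hat\mu_0,\hat\mu_1$ that approximate deterministic functions $\dot\mu_0,\dot\mu_1$, which may depend on $N$. Set $\hat u_i(z)=\hat\mu_z(x_i)$ and $u_i(z)=\dot\mu_z(x_i)$, so that $\hat u_i,u_i\in\mathbb R^2$. For a fixed population the data are determined by $Z$, so a learner is any map from $Z$ to $\hat u$. An *instance* is a sequence, indexed by $N$, of populations, arrays $u$ and learners.

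Let $P$ be the law of $W=(Y,U)$, where $Y=(Y(0),Y(1))$ and $U=(U(0),U(1))$. **Throughout, $P$ has finite fourth moments and $\operatorname{var}(U)$ is nonsingular.**

**Assumption 1 (Stability).** $\|\hat u-u\|_N=o_p(1)$.

**Assumption 2 (Vanishing error process).** $D_N(\hat u-u)=o_p(1)$.

**Assumption 3 (Limiting law).** The empirical distribution of $(y_i(0),y_i(1),u_i)$ converges weakly to $P$, and its fourth moments are bounded in $N$.

Let $\mathcal C(P)$ be the class of instances satisfying these assumptions. The first two are those of Cohen and Fogarty, whose error processes equal $(n_0/N)D_N$ and $-(n_1/N)D_N$. The third implies their moment conditions, and any sequence meeting those conditions has a weakly convergent subsequence.

Put $Y^*=qY(1)+pY(0)$ and define
$$V(h)=c\operatorname{var}\{Y^*-h(U)\},\qquad V_{lin}=\min_{h\text{ affine}}V(h),\qquad V_{np}=c\,E\operatorname{var}(Y^*\mid U).$$
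The linearly calibrated estimator $\hat\tau_{cal}$ is Lin's estimator with covariates $\hat u_i$. On $\mathcal C(P)$, the error $N^{1/2}(\hat\tau_{cal}-\bar\tau)$ converges in distribution to $\mathcal N(0,V_{lin})$. The quantity $V_{np}$ is the variance that the best nonlinear adjustment would have if $u$ were observed. It can be zero while $V_{lin}$ is positive.

### 2.3 Calibration rules

A *calibration rule* $\hat\tau$ is any sequence of measurable functions of $(Z_i,y_i(Z_i),\hat u_i)_{i\le N}$. It may depend on $P$. One example, for a fixed function $h$, is
$$\hat\tau_h=\hat\tau_{unadj}-N^{-1/2}D_N\{h(\hat u)\}.$$
With $\ell_M(x)=\min(x^2,M)$, define the risk at an instance $I$ and the minimax risk over a class $\mathcal C$ by
$$r(\hat\tau,I)=\sup_M\limsup_{N}E\,\ell_M\{N^{1/2}(\hat\tau-\bar\tau)\},\qquad R(\mathcal C)=\inf_{\hat\tau}\sup_{I\in\mathcal C}r(\hat\tau,I).$$
For a rule with a centered Gaussian limit, $r$ is the asymptotic variance.

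## 3 The efficiency of linear calibration

**Theorem 1.** *The following hold for every $P$.*

1. *$R\{\mathcal C(P)\}=V_{lin}$, and $\hat\tau_{cal}$ attains this value.*
2. *Suppose $N^{1/2}(\hat\tau-\bar\tau)$ converges in distribution at every instance in $\mathcal C(P)$. Then at every instance the limit is the convolution of $\mathcal N(0,V_{lin})$ with some probability law.*
3. *Suppose $r(\hat\tau,I)\le V_{lin}$ for every $I\in\mathcal C(P)$. Then $N^{1/2}(\hat\tau-\hat\tau_{cal})=o_p(1)$ when the units are independent draws from $P$ and $\hat u=u$.*

Part 2 is a converse to Theorem 1 of Cohen and Fogarty. A rule that is asymptotically normal under their assumptions cannot have a smaller variance than theirs at even one instance of $\mathcal C(P)$. By Part 3, a rule that does no harm relative to $\hat\tau_{cal}$ gains nothing on a sampled population, even when handed the exact limiting predictions.

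The reason is that Assumption 2 protects only the *means* of the predictions. A learner can alter about $N^{1/2}$ of its in-sample values in a way that preserves those means and shifts the imbalance in a nonlinear function of the predictions. The analyst cannot tell this shift from a chance imbalance that calls for adjustment. In our construction $\hat\mu_z$ equals $\dot\mu_z$ except at $O_p(N^{1/2})$ units of arm $z$.

## 4 Further insight from entropy conditions

One might hope to exclude such learners by a mild restriction on complexity. Let $H:(0,1]\to[0,\infty)$ be nonincreasing. Let $\mathcal C_H(P)$ consist of the instances in $\mathcal C(P)$ for which there are deterministic sets $\mathcal A_N\subset(\mathbb R^2)^N$ with
$$\Pr(\hat u\in\mathcal A_N)\to1,\qquad \log\mathscr N(\mathcal A_N,\|\cdot\|_N,s)\le H(s)\quad(0<s\le1),$$
where $\mathscr N$ denotes the covering number. The "typically simple realizations" condition of Guo and Basse amounts to such a bound with $\int_0^1H^{1/2}<\infty$.

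**Theorem 2.** *For every $P$ and every nonincreasing $H$,*
$$R\{\mathcal C_H(P)\}=\begin{cases}V_{np}&\text{if }\int_0^1H(s)^{1/2}ds<\infty,\\[2pt] V_{lin}&\text{if }\int_0^1H(s)^{1/2}ds=\infty.\end{cases}$$

No intermediate value occurs. For $H(s)=s^{-\alpha}$, the risk jumps at $\alpha=2$. Assumption 2 is imposed in both cases, so $\hat\tau_{cal}$ is always asymptotically normal. The exact price of replacing the entropy condition by a vanishing error process is therefore $V_{lin}-V_{np}$.

In the convergent case, the proof shows that every Lipschitz function of $\hat u$ inherits Assumptions 1 and 2. Finitely many non-collinear functions of this kind may then be added to the calibration regression, without knowledge of $P$. In the divergent case, we spread the learner's dependence on $Z$ over many scales and encode each scale by a short random codebook. The encoding uses rejection sampling, an idea from channel simulation (Harsha et al., 2010).

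## 5 Calibration with root-$N$ accurate predictions

Alternatively, one might ask for accuracy in place of simplicity. For $\kappa\ge0$, let $\mathcal C^\kappa(P)$ consist of the instances in $\mathcal C(P)$ with
$$\limsup_N N\,E\|\hat u-u\|_N^2\le\kappa^2 .$$
Let $\mathcal F$ be the space of twice continuously differentiable functions on $\mathbb R^2$ with bounded first and second derivatives. For a random vector $A$, write $\operatorname{sd}(A)=(E|A-EA|^2)^{1/2}$.

**Theorem 3.** *For every $P$ and every $\kappa\ge0$,*
$$R\{\mathcal C^\kappa(P)\}=c\,\inf_{h\in\mathcal F}\Big[\operatorname{sd}\{Y^*-h(U)\}+\kappa\operatorname{sd}\{\nabla h(U)\}\Big]^2 .$$
*The rules $\hat\tau_h$ approach this value along any minimizing sequence.*

No smoothness of $P$ is required. In particular, the predictions may lie on a curve, as they do with a scalar covariate. Criteria that add a penalty to a standard deviation are familiar from Wasserstein-robust regression (Blanchet et al., 2019). As in Chao and Dobriban (2023), our least favorable perturbation is proportional to a realized sampling error. The work lies in showing that no rule of any form does better within a randomized design.

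**Corollary 1.** *Suppose $V_{lin}>0$, and let $e$ be the residual from the best affine predictor of $Y^*$ given $U$. Then $\hat\tau_{cal}$ is minimax over $\mathcal C^\kappa(P)$ if and only if*
$$E\{e\,h(U)\}\le\kappa\operatorname{sd}(e)\operatorname{sd}\{\nabla h(U)\}\quad\text{for all }h\in\mathcal F.\tag{1}$$
*If $U$ satisfies the Poincaré inequality $\operatorname{var}h(U)\le C_P\,E|\nabla h(U)|^2$ on $\mathcal F$, then (1) holds whenever $\kappa^2\ge C_P(1-V_{np}/V_{lin})$.*

Some condition on $U$ is needed for a finite threshold. If $U$ has finite support, taking $h$ constant near each support point gives $R\{\mathcal C^\kappa(P)\}=V_{np}$ for every $\kappa$.

## 6 Illustrating the bounds

Simple overfitting already separates linear from nonlinear calibration. Draw the units independently from a law with $E\{Y(z)-U(z)\}=0$, and move each in-sample prediction slightly toward its own outcome:
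$$\hat u_i(z)=u_i(z)+N^{-1/3}1\{Z_i=z\}\{y_i(z)-u_i(z)\}.$$
Assumptions 1 and 2 hold in probability. For $h\in\mathcal F$, however, Taylor's theorem gives
$$D_N\{h(\hat u)-h(u)\}=N^{1/6}E\big[\partial_1h(U)\{Y(1)-U(1)\}-\partial_0h(U)\{Y(0)-U(0)\}\big]+o_p(1),$$
where $\partial_z$ differentiates in $u(z)$. The expectation is zero for affine $h$. Whenever it is nonzero, $\hat\tau_h$ is not root-$N$ consistent.

For an example with explicit bounds, let $U(0),U(1),\varepsilon$ be independent standard Gaussian variables, and let $Y(z)=U(z)+U(0)U(1)+\varepsilon$. Then $V_{lin}=2c$ and $V_{np}=c$.

For $h\in\mathcal F$, put $\beta=E\{h(U)U(0)U(1)\}$. Bessel's inequality and Gaussian integration by parts give
$$\operatorname{var}\{Y^*-h(U)\}\ge1+(1-\beta)^2,\qquad \operatorname{sd}\{\nabla h(U)\}\ge\sqrt2\,|\beta|.$$
Smooth truncations of $qu(1)+pu(0)+\beta u(0)u(1)$ approach equality in both. Minimizing over $\beta$ yields
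$$R\{\mathcal C^\kappa(P)\}=\begin{cases}c\,\{1+2\kappa(2-4\kappa^2)^{1/2}\}&\kappa\le1/2,\\ 2c&\kappa\ge1/2.\end{cases}$$

| $\kappa$ | $0$ | $0.1$ | $0.25$ | $0.4$ | $\ge0.5$ |
|---|---|---|---|---|---|
| $R\{\mathcal C^\kappa(P)\}/V_{lin}$ | 0.500 | 0.640 | 0.831 | 0.966 | 1 |

A learner that knows $U(z)$ and estimates only an intercept in each arm already has $\kappa^2=2(q/p+p/q)\ge4$. Nonlinear calibration of that learner is justified by its low entropy. Its accuracy alone would guarantee no gain.

## 7 Discussion

A guarantee of improving on linear calibration must use information beyond Assumptions 1–3. A convergent entropy integral suffices, and no weaker entropy bound helps in the worst case. A parametric error rate need not help at all.

The least favorable learners are constructed for the proofs, and we do not claim that common software produces them. The bounds do not restrict an analyst who knows that the predictions were cross-fitted, or who can exploit structure in the raw covariates. The rules attaining Theorem 3 depend on $P$ and $\kappa$, and we have not studied adaptation to either.

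## References

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quant. Econ.* 12, 77–108.

Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y. and Ye, T. (2023). A general form of covariate adjustment in randomized clinical trials. arXiv:2306.10213.

Blanchet, J., Kang, Y. and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.* 56, 830–857.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

Cohen, P. L. and Fogarty, C. B. (2024). No-harm calibration for generalized Oaxaca–Blinder estimators. *Biometrika* 111, 331–338. arXiv:2012.09246.

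Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1, 290–330.

Guo, K. and Basse, G. (2023). The generalized Oaxaca–Blinder estimator. *J. Amer. Statist. Assoc.* 118, 524–536.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56, 438–449.

Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Ji, W., Lei, L. and Zrnic, T. (2025). Predictions as surrogates: revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

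Kakehi, H., Matsushita, Y. and Otsu, T. (2026). GMM under finite-population asymptotics: instrumental variables and regression adjustment. arXiv:2610.15168.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112, 1759–1769.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Ann. Appl. Statist.* 7, 295–318.

Ma, W., Wu, Z. and Zhang, Z. (2026). Integrating heterogeneous information in randomized experiments: a unified calibration framework. arXiv:2603.07055.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

van der Laan, L. and van der Laan, M. (2026). "Calibeating" prediction-powered inference. arXiv:2604.21260.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

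van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

# Appendix

## A Helpful technical results

**Lemma A.1 (Expansions).** *On $\mathcal C(P)$, for Lipschitz $h$,*
$$N^{1/2}(\hat\tau_h-\bar\tau)=A_N(h)-D_N\{h(\hat u)-h(u)\},\tag{2}$$
*where $EA_N(h)^2\to V(h)$ and $A_N(h)$ converges in distribution to $\mathcal N\{0,V(h)\}$. Also, $N^{1/2}(\hat\tau_{cal}-\bar\tau)$ converges in distribution to $\mathcal N(0,V_{lin})$.*

*Proof.* Put $y_i^*=\{n_0y_i(1)+n_1y_i(0)\}/N$. Then $N^{1/2}(\hat\tau_{unadj}-\bar\tau)=D_N(y^*)$, so (2) holds with $A_N(h)=D_N\{y^*-h(u)\}$. For a fixed array $a$, the variable $D_N(a)$ has mean zero and variance $c_N$ times the sample variance of $a$. Bounded fourth moments give convergence of these variances and the finite population central limit theorem (Li and Ding, 2017).

The last claim is due to Cohen and Fogarty. If $\hat\beta_z$ is the slope fitted in arm $z$ and $\hat\beta=(n_0\hat\beta_1+n_1\hat\beta_0)/N$, then
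$$N^{1/2}(\hat\tau_{cal}-\bar\tau)=D_N(y^*)-\hat\beta^\top D_N(\hat u).$$
Assumptions 1 and 3 make $\hat\beta$ consistent for the slope of $Y^*$ on $U$. Assumption 2 replaces $D_N(\hat u)$ by $D_N(u)$. ∎

The lower bounds use a random population and learner $\xi_N$, drawn independently of $Z$. We take $x_i=i$, so that any arrays $u$ and $\hat u$ are functions of the covariates. Call $(\xi_N)$ a *prior on $\mathcal C$* if there are events $E_N$, with probability tending to one, such that every sequence of realizations $\xi_N\in E_N$ is an instance in $\mathcal C$. Constructions need only be defined for large $N$.

To verify this property, it suffices to check the defining limits in probability, and the moment and entropy bounds with probability tending to one. Indeed, if $X_N=o_p(1)$ jointly over $(\xi_N,Z)$, then $E\{\min(|X_N|,1)\mid\xi_N\}$ lies below some deterministic null sequence with probability tending to one.

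**Lemma A.2 (From priors to instances).** *Fix a prior on $\mathcal C$, a rule $\hat\tau$ and a bounded measurable $\varphi$. Some instance in $\mathcal C$ has $\limsup_NE\varphi\{N^{1/2}(\hat\tau-\bar\tau)\}$ at least as large as under the prior.*

*Proof.* Choose $\xi_N\in E_N$ at which the conditional expectation given $\xi_N$ is at least its average over $E_N$. That average differs from the unconditional expectation by $o(1)$. ∎

We use the following classical facts (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). Experiments indexed by $t\in\mathbb R$ are *locally asymptotically normal* (LAN) with information $J>0$ if, under $t=0$, the log likelihood ratios equal $t\Delta_N-t^2J/2+o_p(1)$, with $\Delta_N$ converging in distribution to $\mathcal N(0,J)$. In that case, for any statistics $T_N$ and any constant $B$,
$$\sup_t\limsup_NE_t\,\ell_M(T_N-Bt)\ge\int\ell_M\,d\mathcal N(0,B^2/J).\tag{3}$$
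Moreover, if $T_N-Bt$ has the same limit law under every $t$, that law is a convolution with $\mathcal N(0,B^2/J)$.

From now on, $a_z=tw_zN^{-1/2}$. Thus $N^{1/2}(a_1-a_0)\to ct$.

**Lemma A.3 (Tilts).** *Let $\Lambda$ be a probability law, and let $k\in L^2(\Lambda)$ be nonzero with $E(k\mid\mathcal G)=0$ for a $\sigma$-field $\mathcal G$. Define $\Lambda_a=f_a\Lambda$, where*
$$f_a=1+\tfrac12\big[\tanh(2ak)-E\{\tanh(2ak)\mid\mathcal G\}\big].$$
*Then:*

1. *$\Lambda_a$ is a probability law, $\Lambda_a\le2\Lambda$, and $\Lambda_a=\Lambda$ on $\mathcal G$.*
2. *In $L^2(\Lambda)$, $(f_a-1)/a\to k$ and $(f_a^{1/2}-1)/a\to k/2$ as $a\to0$.*
3. *If, given $Z$, the $X_i$ are independent with laws $\Lambda_{a_{Z_i}}$, then the experiment of observing $(Z_i,X_i)_{i\le N}$ is LAN with information $cEk^2$.*

*Proof.* Part 1 is immediate. Dominated convergence gives $\tanh(2ak)/(2a)\to k$ in $L^2$, and conditional expectation is a contraction. This proves the first limit in Part 2. The second follows on multiplying by $1/(1+f_a^{1/2})$, which is bounded and tends to $1/2$ in probability. Part 3 follows by applying Theorem 7.2 of van der Vaart (1998) in each arm. ∎

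By Part 2, the total variation distance between $\Lambda_{a_0}$ and $\Lambda_{a_1}$ is $O(N^{-1/2})$, and
$$N^{1/2}\Big(\int\varphi\,d\Lambda_{a_1}-\int\varphi\,d\Lambda_{a_0}\Big)\to ct\,E(k\varphi)\qquad\text{for }\varphi\in L^2(\Lambda).\tag{4}$$

A maximal coupling of two laws makes the two draws differ with probability equal to their total variation distance. If some statistic has the same distribution under both laws, the coupling can also keep that statistic equal. To see this, retain the common part of the laws and couple the remainders conditionally on the statistic.

**Lemma A.4 (Two versions of each unit).** *Let $(X_i^0,X_i^1)$, $i\le N$, be independent and identically distributed pairs, independent of $Z$, with $\Pr(X_i^0\ne X_i^1)\to0$. Suppose both marginal laws are bounded by a fixed finite measure $\Lambda$. For $\varphi\in L^2(\Lambda)$ and $z=0,1$,*
$$\frac1{n_z}\sum_{i:Z_i=z}\{\varphi(X_i^1)-\varphi(X_i^0)\}=E\{\varphi(X^1)-\varphi(X^0)\}+o_p(N^{-1/2}).\tag{5}$$
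*Suppose further that $X_i^z$ includes an outcome pair $Y_i^z$, square integrable under $\Lambda$, and that $N^{1/2}E\{Y^1(z)-Y^0(z)\}\to\delta_z$. Set*
$$y_i(z)=Y_i^z(z),\qquad\tilde\tau=\frac1N\sum_i\{Y_i^{Z_i}(1)-Y_i^{Z_i}(0)\}.\tag{6}$$
*Then $N^{1/2}(\bar\tau-\tilde\tau)=q\delta_1+p\delta_0+o_p(1)$.*

*Proof.* Uniform integrability gives $E\{\varphi(X^1)-\varphi(X^0)\}^2\to0$, so Chebyshev's inequality yields (5). Apply (5) to the two sums in
$$N(\bar\tau-\tilde\tau)=\sum_{i:Z_i=0}\{Y_i^1(1)-Y_i^0(1)\}+\sum_{i:Z_i=1}\{Y_i^1(0)-Y_i^0(0)\}.\qquad∎$$

Every construction below defines the potential outcomes by (6), and we write $T_N=N^{1/2}(\hat\tau-\tilde\tau)$.

## B Main proofs

### B.1 Proof of Theorem 1

Lemma A.1 gives the upper bound. Write $V=V_{lin}$. If $V=0$, Parts 1 and 2 are trivial. In that case Lemma A.2 shows that both scaled errors in Part 3 tend to zero in probability. Assume from now on that $V>0$.

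Let $e$ be the residual from the best affine predictor of $Y^*$ given $U$. Then $E(eU)=0$ and $cEe^2=cE(eY^*)=V$. Let $P_a$ be the tilt of $P$ from Lemma A.3, with score $e$ and trivial $\mathcal G$. For each unit, draw $(W_i^0,W_i^1)$ from a maximal coupling of $P_{a_0}$ and $P_{a_1}$, and set
$$\hat u_i=U_i^{Z_i},\qquad u_i(z)=U_i^{1-z}(z).$$
Thus $\hat u_i(z)=u_i(z)$ unless $Z_i=z$ and $W_i^0\ne W_i^1$.

For each fixed $t$, this is a prior on $\mathcal C(P)$:

- Assumption 1 follows from $E|U^1-U^0|^2\to0$.
- Coordinate $z$ of $D_N(\hat u-u)$ equals $N^{1/2}n_z^{-1}\sum_{i:Z_i=z}\{U_i^1(z)-U_i^0(z)\}$. By (4) and (5), this tends to $ctE\{eU(z)\}=0$, which is Assumption 2.
- The vectors $(y_i(0),y_i(1),u_i)$ are independent and identically distributed. Their law tends to $P$ in total variation, and their fourth powers are uniformly integrable. The weak law of large numbers gives Assumption 3.

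The statistic $T_N$ is a function of $(Z_i,W_i^{Z_i})_{i\le N}$. This experiment is LAN with information $V$. Lemma A.4 and (4) give
$$N^{1/2}(\hat\tau-\bar\tau)=T_N-Vt+o_p(1).\tag{7}$$
Part 1 follows from (3) with $B=J=V$ and Lemma A.2, on letting $M\to\infty$.

For Part 2, take one instance for even $N$ and another for odd $N$. The result is again in $\mathcal C(P)$, so all instances share one limit law $L$. Apply Lemma A.2 to $\pm\varphi$ for each bounded continuous $\varphi$. This shows that $L$ is also the limit under each prior. By (7), $T_N-Vt$ has limit $L$ under every $t$, and the convolution theorem applies.

For Part 3, Lemma A.2 and (7) give $\limsup_NE_t\ell_M(T_N-Vt)\le V$ for all $t$ and $M$. Hence $(T_N,\Delta_N)$ is tight under $t=0$. Let $(T,\Delta)$ be a subsequential limit. By Le Cam's third lemma, the limit under $t$ has density $\exp(t\Delta-t^2V/2)$ with respect to the limit under zero. In this family $\Delta\sim\mathcal N(Vt,V)$ is sufficient, and $E_t(T-Vt)^2\le V$ for all $t$.

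A scalar Gaussian observation is admissible for its mean under squared error (Blyth, 1951). Together with strict convexity of the loss, this forces $E(T\mid\Delta)=\Delta$. Then $E_0(T-\Delta)^2=E_0T^2-V\le0$. Therefore $T_N-\Delta_N=o_p(1)$ under $t=0$, which is the sampling scheme in Part 3. The same conclusion applies to $\hat\tau_{cal}$, and subtraction finishes the proof. ∎

### B.2 Proof of Theorem 2

**The convergent case.** For the lower bound we may assume $V_{np}>0$. Repeat the construction in B.1 with $e=Y^*-E(Y^*\mid U)$ and $\mathcal G$ generated by $U$, using a coupling with $U_i^0=U_i^1$. Then $\hat u=u$, so $\mathcal A_N$ can be a singleton. Now $B=J=V_{np}$, and (3) gives $R\{\mathcal C_H(P)\}\ge V_{np}$.

For the upper bound, write $D_N(a)=c_NN^{-1/2}\sum_i(Z_i-n_1/N)a_i$. The $Z_i$ are negatively associated (Joag-Dev and Proschan, 1983). Split a scalar array $a$ into its positive and negative parts. The Cauchy–Schwarz inequality and Hoeffding's lemma then give
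$$E\exp\{\lambda D_N(a)\}\le\exp(\lambda^2c_N^2\|a\|_N^2/4).$$
For Lipschitz $h$, the process $a\mapsto D_N\{h(a)\}$ therefore has sub-Gaussian increments in $\|\cdot\|_N$. Dudley's (1967) entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) yields, for $\delta\le1$,
$$E\sup_{a\in\mathcal A_N\cup\{u\}:\ \|a-u\|_N\le\delta}\big|D_N\{h(a)-h(u)\}\big|\le K\int_0^{2\delta}\{1+H(s/2)\}^{1/2}ds,$$
with $K$ independent of $N$ and $\delta$. The right side tends to zero with $\delta$. Assumption 1 now gives $D_N\{h(\hat u)-h(u)\}=o_p(1)$, so $r(\hat\tau_h,I)=V(h)$ by (2). Lipschitz functions are dense in $L^2$, and the infimum of $V(h)$ is $V_{np}$.

**The divergent case.** Only the lower bound needs proof. Fix $b\ge1$ and a nonzero function $e(W)$ with
$$|e|\le1,\qquad e=0\text{ when }|U|>b,\qquad Ee=0,\qquad E(eU)=0.$$
We shall show that
$$R\{\mathcal C_H(P)\}\ge c\{E(eY^*)\}^2/Ee^2.\tag{8}$$
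This suffices. Indeed, truncate the linear residual at level $b$, restrict it to $\{|U|\le b\}$, and subtract its least squares projection on $(1,U)1\{|U|\le b\}$. Because $\operatorname{var}(U)$ is nonsingular, the result converges in $L^2$ to the linear residual as $b\to\infty$. The ratio in (8) is unchanged by rescaling $e$, so its supremum is $V_{lin}$.

Let $\rho$ and $P_U$ be the laws of $Y$ and $U$, and let $\pi$ be the law of $U$ given $|U|\le b$. Put $g(U)=\Pr(|U|\le b)E(e\mid U)$. Then the $U$-marginal of the signed measure $eP$ is $g\pi$, and
$$|g|\le1,\qquad\int g\,d\pi=0,\qquad\int u\,g(u)\,d\pi(u)=0.\tag{9}$$

*Step 1: choice of scales.* Set $H(s)=0$ for $s>1$, and let $s_j=2b\,2^{-j}$. For $j\ge2$ put $d_j=H(s_{j-1})-H(s_{j-2})\ge0$, so that $\sum_{l\le j}d_l=H(s_{j-1})$. Then
$$\infty=\int_0^1H^{1/2}\le\sum_{j\ge1}s_jH(s_j)^{1/2}\le\sum_{j\ge1}s_j\sum_{l\le j+1}d_l^{1/2}=8b\sum_{l\ge2}2^{-l}d_l^{1/2}.$$
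Indices with $d_l<l$ contribute a finite amount to the last sum. We can therefore choose finite sets $\mathcal J_N\subset\{j:d_j\ge j\}$, changing slowly with $N$, such that
$$\min\mathcal J_N\to\infty,\qquad S_N:=\sum_{j\in\mathcal J_N}2^{-j}d_j^{1/2}\to\infty,\qquad4^{\max\mathcal J_N}\le N^{1/4}.$$
Put $\epsilon=\sum_{j\in\mathcal J_N}4^{-j}$. Then $\epsilon\to0$ and $\epsilon\ge N^{-1/4}$. None of these choices depends on $t$.

Now fix $t$ and define
$$\eta_{jz}=(1-2\epsilon)a_z2^jd_j^{1/2}/S_N .$$
We have $\sum_{j\in\mathcal J_N}4^{-j}\eta_{jz}=(1-2\epsilon)a_z$ and $|\eta_{jz}|\le4^j|a_z|=O(N^{-1/4})$.

*Step 2: an ideal learner.* Independently, give each unit type $j\in\mathcal J_N$ with probability $4^{-j}$, and call it regular otherwise.

A unit of type $j$ has $Y_i^0=Y_i^1\sim\rho$ and $u_i=\int u\,d\pi$. Given $Z$ and the population, the ideal learner draws its prediction $\hat u_i$ independently from $(1+\eta_{jZ_i}g)\pi$.

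A regular unit has two versions $W_i^z\sim F_z$, where
$$(1-\epsilon)F_z=(1-2\epsilon)(1+a_ze)P+\rho\otimes\big[\{\epsilon-(1-2\epsilon)a_zg\}\pi\big].$$
These are probability laws for large $N$, because $|a_z|\le\epsilon$. The $U$-marginal of the right side is $(1-2\epsilon)P_U+\epsilon\pi$ for both values of $z$. Also, $F_0$ and $F_1$ are within $O(N^{-1/2})$ in total variation. Couple them maximally with a common value of $U$, and let $\hat u_i=u_i$ be that value.

Summing over types shows that, given $Z$, the rows $(Y_i^{Z_i},\hat u_i)$ are independent with laws $Q_{a_{Z_i}}$, where
$$Q_a=(1-2\epsilon)(1+ae)P+2\epsilon\,\rho\otimes\pi .$$
Here $dQ_a/dQ_0=1+ae\phi_N$, with $\phi_N=(1-2\epsilon)\,dP/dQ_0\in[0,1]$ and $\int(1-\phi_N)\,dQ_0=2\epsilon$. Under $Q_0$ the score $e\phi_N$ is bounded, has mean zero, and has variance tending to $Ee^2$. A Taylor expansion of the log likelihood and Lindeberg's theorem show that this experiment is LAN with information $cEe^2$.

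The statistic $T_N$ is a function of $Z$ and these rows. Lemma A.4, applied to the pairs $(Y_i^0,Y_i^1)$, gives
$$N^{1/2}(\hat\tau-\bar\tau)=T_N-ct\,E(eY^*)+o_p(1).\tag{10}$$

Given $Z$, the vectors $\hat u_i-u_i$ are independent, bounded by $2b$, and nonzero with probability at most $\epsilon$. They have mean zero by (9). Hence Assumptions 1 and 2 hold in probability. Assumption 3 holds in probability as in B.1.

*Step 3: a finite learner with nearly the same law.* Let $B_j$ be the set of units of type $j$. By Chebyshev's inequality, with probability tending to one,
$$|B_j|\le2N4^{-j}\quad\text{for all }j\in\mathcal J_N.\tag{11}$$
Condition on a population satisfying (11), and on $Z$. The ideal predictions on $B_j$ have density
$$L_j=\prod_{i\in B_j}\{1+\eta_{jZ_i}g(\hat u_i)\}$$
with respect to the product law $\pi^{B_j}$. For large $N$, uniformly in $j$,
$$\int L_j^2\,d\pi^{B_j}\le\exp\big(|B_j|\max_z\eta_{jz}^2\big)\le\exp\big(2t^2\max_zw_z^2\,d_j/S_N^2\big)\le\exp(d_j/4).$$
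By Markov's inequality, the ideal law gives mass at most $\exp(-d_j/4)$ to $\{L_j>\exp(d_j/2)\}$.

Before $Z$ is drawn, generate for each block a list of $\lfloor\exp(d_j)\rfloor$ independent codewords from $\pi^{B_j}$. Attach an independent uniform mark on $[0,1]$ to each codeword. The lists and marks are part of $\xi_N$. Given $Z$, the finite learner reports on $B_j$ the first codeword satisfying
$$\text{mark}\le L_j\exp(-d_j/2)\le1 .$$
If there is none, it reports the first codeword in the list.

For large $N$, each codeword is accepted with probability at least $\exp(-d_j/2)/2$. The probability that none is accepted is then at most $\exp(-d_j/4)$. An accepted codeword has the ideal law conditioned on $L_j\le\exp(d_j/2)$.

The blocks use independent lists. Consequently the joint laws of the population, $Z$ and $\hat u$ under the two learners differ in total variation by at most
$$o(1)+\sum_{j\in\mathcal J_N}2\exp(-d_j/4)\le o(1)+\sum_{j\ge\min\mathcal J_N}2\exp(-j/4)\to0 .$$
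Thus Assumptions 1–3 hold in probability for the finite learner, and its truncated risks differ from those of the ideal learner by $o(1)$.

*Step 4: the entropy bound.* Let $\mathcal A_N$ contain all arrays formed by choosing one codeword for each block and using $u_i$ at regular units. Then $\hat u\in\mathcal A_N$ for every $Z$. On (11), two such arrays that agree on all blocks of index at most $j$ are at distance at most
$$2b\Big(\sum_{l>j}2\cdot4^{-l}\Big)^{1/2}<s_j .$$
For $s\in(0,1]$, choose $j$ with $s_j\le s<s_{j-1}$. Then
$$\log\mathscr N(\mathcal A_N,\|\cdot\|_N,s)\le\sum_{l\le j}d_l=H(s_{j-1})\le H(s).$$
For every $t$ we have therefore built a prior on $\mathcal C_H(P)$. Equations (3) and (10), with Lemma A.2, give (8). ∎

### B.3 Proof of Theorem 3

Write $\Gamma=\inf_{h\in\mathcal F}[\operatorname{sd}\{Y^*-h(U)\}+\kappa\operatorname{sd}\{\nabla h(U)\}]$.

**Upper bound.** Fix $h\in\mathcal F$ and put $\gamma=E\nabla h(U)$. Taylor's theorem gives
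$$D_N\{h(\hat u)-h(u)\}=N^{-1/2}\sum_iw_{Z_i}\{\nabla h(u_i)-\gamma\}^\top(\hat u_i-u_i)+\gamma^\top D_N(\hat u-u)+O(N^{1/2}\|\hat u-u\|_N^2).$$
The last two terms are $o_p(1)$. Also, $N^{-1}\sum_iw_{Z_i}^2|\nabla h(u_i)-\gamma|^2$ tends in probability to $c\operatorname{sd}\{\nabla h(U)\}^2$. By (2) and the Cauchy–Schwarz inequality,
$$N^{1/2}|\hat\tau_h-\bar\tau|\le|A_N(h)|+c^{1/2}\operatorname{sd}\{\nabla h(U)\}\,N^{1/2}\|\hat u-u\|_N+o_p(1).$$
The loss $\ell_M$ is bounded and Lipschitz, so the $o_p(1)$ term does not affect the risk. Minkowski's inequality bounds $r(\hat\tau_h,I)$ by $[V(h)^{1/2}+c^{1/2}\kappa\operatorname{sd}\{\nabla h(U)\}]^2$, as required.

**Lower bound.** We may assume $\Gamma>0$.

*Step 1: duality.* Give $L^2(P)\times L^2(P_U;\mathbb R^2)$ the norm equal to the sum of the two $L^2$ norms. Then $\Gamma$ is the distance from $(Y^*,0)$ to the subspace
$$\big\{\big(h(U),\ \kappa\{\nabla h(U)-\gamma\}\big):h\in\mathcal F,\ \gamma\in\mathbb R^2\big\}.$$
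By the Hahn–Banach theorem, some functional of norm at most one annihilates this subspace and takes the value $\Gamma$ at $(Y^*,0)$. Represent it by $(e,v')$ and put $v=-\kappa v'$. Then $Ee^2\le1$, and
$$E(eY^*)=\Gamma,\qquad Ev(U)=0,\qquad E|v(U)|^2\le\kappa^2,\qquad E\{e\,h(U)\}=E\{v(U)^\top\nabla h(U)\}\quad(h\in\mathcal F).\tag{12}$$
In particular $Ee=0$. Enlarge $W$ by an independent random sign, and add $(1-Ee^2)^{1/2}$ times that sign to $e$. This preserves (12) and makes $Ee^2=1$.

*Step 2: smoothing.* Fix $\sigma\in(0,1]$, and let $\zeta\sim\mathcal N(0,I_2)$ be independent of $W$. Let $\Lambda$ be the law of $X=(W,\zeta)$. Put $U^\sigma=U+\sigma\zeta$, and let $P^\sigma$ be the law of $(Y,U^\sigma)$. Define
$$k=e-v(U)^\top\zeta/\sigma .$$
For bounded measurable $\varphi$, the function $h(u)=E\varphi(u+\sigma\zeta)$ belongs to $\mathcal F$ and has gradient $E\{\zeta\varphi(u+\sigma\zeta)\}/\sigma$. Hence (12) gives $E\{k\varphi(U^\sigma)\}=0$. Since $\zeta$ is centered and independent of $W$, we conclude that
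$$E(k\mid U^\sigma)=0,\qquad E(ke)=1,\qquad E(kY^*)=\Gamma.\tag{13}$$

*Step 3: a prior on $\mathcal C^\kappa(P^\sigma)$.* Let $\Lambda_a$ be the tilt with score $k$ and $\mathcal G$ generated by $U^\sigma$. Draw $(X_i^0,X_i^1)$ from a maximal coupling of $\Lambda_{a_0}$ and $\Lambda_{a_1}$ with a common value of $U^\sigma$. Let $u_i$ be that value. As in B.1, Assumption 3 holds in probability with limit $P^\sigma$. The fourth moment bound can be taken independent of $\sigma$ and $t$.

Write $X_i=(W_i,\zeta_i)$ for $X_i^{Z_i}$, and $U_i$ for the $U$-component of $W_i$. Put $\Delta_N=D_N\{e(W_i)\}$ and define
$$\hat u_i=u_i+N^{-1/2}(t-\Delta_N/c)\,w_{Z_i}v(U_i).\tag{14}$$
By the weak law of large numbers, there is a sequence $\delta_N\to0$ for which
$$N^{-1}\sum_iw_{Z_i}^2|v(U_i)|^2\le c\kappa^2+\delta_N$$
with probability tending to one. When this inequality fails, set $\hat u=u$ in place of (14).

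Given the pairs, $N^{-1/2}\Delta_N$ is a difference in means with potential outcomes $e(W_i^z)$. The conditional mean of $\Delta_N$ is $N^{-1/2}\sum_i\{e(W_i^1)-e(W_i^0)\}$. This tends in probability to $ct$, by (4), (5) and (13). The sample variances of $e(W_i^0)$ and $e(W_i^1)$ tend to one, and that of their difference tends to zero. Neyman's variance formula then shows that the conditional variance of $\Delta_N$ tends to $c$. Therefore
$$N\,E(\|\hat u-u\|_N^2\mid\xi_N)\le(c\kappa^2+\delta_N)\,E\{(t-\Delta_N/c)^2\mid\xi_N\}=\kappa^2+o_p(1).$$
Furthermore, (14) and $Ev(U)=0$ give
$$D_N(\hat u-u)=(t-\Delta_N/c)\,\frac1N\sum_iw_{Z_i}^2v(U_i)=o_p(1).$$
We thus have a prior on $\mathcal C^\kappa(P^\sigma)$. By Lemma A.4, (4) and (13),
$$N^{1/2}(\hat\tau-\bar\tau)=T_N-c\Gamma t+o_p(1).\tag{15}$$

*Step 4: the predictions carry no further information about $t$.* Define a second path $\bar\Lambda_a$ as follows. The variable $W$ has the tilted law $f_aP$, with score $e$ and trivial $\mathcal G$. Given $W$, the variable $\zeta$ has law $\mathcal N\{-av(U)/\sigma,I_2\}$. Then $d\bar\Lambda_a/d\Lambda=f_a\psi_a$, where $\psi_a$ is the Gaussian likelihood ratio.

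Conditionally on $W$, the quantity $(\psi_a^{1/2}-1)/a$ converges in $L^2$ to $-v(U)^\top\zeta/(2\sigma)$. Its conditional second moment is at most $|v(U)|^2/(4\sigma^2)$, so dominated convergence gives the same limit in $L^2(\Lambda)$. Now
$$(f_a\psi_a)^{1/2}-1=f_a^{1/2}(\psi_a^{1/2}-1)+(f_a^{1/2}-1),$$
and $f_a$ is bounded and tends to one in probability. Hence $\{(f_a\psi_a)^{1/2}-1\}/a\to k/2$ in $L^2(\Lambda)$.

The two paths have the same score, so their squared Hellinger distance is $o(a^2)$. Summing over the $N$ units shows that replacing $\Lambda_a$ by $\bar\Lambda_a$ changes the law of $(Z_i,X_i)_{i\le N}$ by $o(1)$ in total variation. We make this replacement in $E_t\ell_M(T_N-c\Gamma t)$, and ignore the negligible event on which (14) is not used.

Under the new law,
$$u_i=U_i+\sigma\zeta_i'-N^{-1/2}t\,w_{Z_i}v(U_i),$$
where the $\zeta_i'$ are independent standard Gaussian vectors, independent of $(Z_i,W_i)_{i\le N}$. The terms involving $t$ cancel in (14), leaving
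$$\hat u_i=U_i+\sigma\zeta_i'-N^{-1/2}(\Delta_N/c)\,w_{Z_i}v(U_i).$$
So the conditional law of $\hat u$ given $(Z_i,W_i)_{i\le N}$ is free of $t$. By Lemma A.3, the experiment of observing $(Z_i,W_i,\hat u_i)_{i\le N}$ is LAN with information $cEe^2=c$. The statistic $T_N$ is a function of these observations.

Put $b_M=\int\ell_M\,d\mathcal N(0,c\Gamma^2)$. Equations (3) and (15), with Lemma A.2, give instances in $\mathcal C^\kappa(P^\sigma)$ whose upper limiting $\ell_M$-risk exceeds any prescribed number below $b_M$.

*Step 5: removing the smoothing.* Fix the rule and $M$. For each integer $m\ge1$, take such an instance with $\sigma=1/m$. Choose from it a population size $N_m>N_{m-1}$ at which:

- the $\ell_M$-risk exceeds $b_M-1/m$;
- the empirical law is within $1/m$ of $P^{1/m}$ in bounded Lipschitz distance, and the common fourth moment bound holds;
- $N_mE\|\hat u-u\|_{N_m}^2\le\kappa^2+1/m$;
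- $\Pr\{|D_{N_m}(\hat u-u)|>1/m\}\le1/m$.

Use these populations and learners at the sizes $N_m$. At all other sizes, use a fixed instance of $\mathcal C(P)$ with $\hat u=u$; almost every independent sample from $P$ provides one. Since $P^{1/m}\to P$ weakly, the resulting instance belongs to $\mathcal C^\kappa(P)$, and its risk is at least $b_M$. Finally, $b_M\to c\Gamma^2$ as $M\to\infty$. ∎

### B.4 Proof of Corollary 1

Adding an affine function to $h$ leaves the penalty in Theorem 3 unchanged. Hence $\hat\tau_{cal}$ is minimax exactly when $h=0$ minimizes the convex functional
$$\operatorname{sd}\{e-h(U)\}+\kappa\operatorname{sd}\{\nabla h(U)\}.$$
Its directional derivative at zero is $-E\{eh(U)\}/\operatorname{sd}(e)+\kappa\operatorname{sd}\{\nabla h(U)\}$. Nonnegativity in every direction is condition (1).

For the second claim, put $\gamma=E\nabla h(U)$. Since $e$ is orthogonal to affine functions of $U$,
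$$E\{eh(U)\}=E\big[E(e\mid U)\{h(U)-\gamma^\top U\}\big]\le\operatorname{sd}\{E(e\mid U)\}\,C_P^{1/2}\operatorname{sd}\{\nabla h(U)\}.$$
The claim follows because $\operatorname{var}\{E(e\mid U)\}/\operatorname{var}(e)=1-V_{np}/V_{lin}$. ∎
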